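# A Boundary Point Method with Optimal Complexity for Finding the Minimum-Norm Fixed Point of a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a real Hilbert space, and let $T:C\to C$ be nonexpansive with minimum-norm fixed point $x^\dagger$. He and Zhu (2013) approximated $x^\dagger$ by using boundary points of $C$ in place of the projection $P_C$. Their hypotheses involve the iterates and can fail for every choice of step sizes, even on a ball. Assuming that an interior point $w$ of $C$ is known and that an outer normal is available at each computed boundary point, we give a boundary point method that converges strongly to $x^\dagger$ for every such $T$. Suppose that $B(w,r)\subset C$, $R\ge\max\{r,\|w\|+\|x^\dagger\|\}$ and $0<\varepsilon\le\delta\le R$. The method finds $x\in C$ with $\|x-Tx\|\le\varepsilon$ and $\|x\|\le\|x^\dagger\|+\delta$ from $O((R/\varepsilon)\ln(2R/\delta))$ values of $T$ and $O(R^3/(r^2\delta))$ boundary points. If $C$ has inner tangent balls of a known radius $s\le r/2$, a variant needs only $O((R/s)^3\ln(2R/\delta))$ boundary points. In infinite dimension, for small $\delta/R$ and $r/R$, the first two bounds are optimal among deterministic methods up to absolute constants, and the third is optimal in its dependence on $\delta$.

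## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a closed convex set. We consider a mapping $T:C\to C$ that is *nonexpansive*, meaning that $\|Tx-Ty\|\le\|x-y\|$ on $C$, and whose fixed point set $F=\operatorname{Fix}(T)$ is nonempty. This set is closed and convex, so it has a unique element $x^\dagger$ of least norm.

Mann's iteration [1] converges only weakly in general [2]. Strong convergence can be restored by additional projections, as in Nakajo and Takahashi [3], or by an anchor $u\in C$, as in Halpern [4] and in the scheme of Kim and Xu [5],

$$x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)Tx_n\big).\tag{1}$$

For suitable parameters the limit is $P_Fu$. The anchor $u=0$ would give $x^\dagger$, but if $0\notin C$ the iterates can leave the domain of $T$, and projecting them back may be expensive.

He and Zhu [6] avoided the projection by a one-dimensional search. With $h(x)=\inf\{\lambda\in[0,1]:\lambda x\in C\}$ and $\lambda_n=\max\{\lambda_{n-1},h(x_n)\}$, their scheme reads

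$$x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)\big(\alpha_nx_n+(1-\alpha_n)Tx_n\big).\tag{2}$$

Their Theorem 10 gives $x_n\to x^\dagger$ when $\{\alpha_n\}\subset(0,1)$ and

$$\frac{\alpha_n}{1-\lambda_n}\to0,\qquad\sum_n\alpha_n(1-\lambda_n)=\infty,\qquad\sum_n|\alpha_n-\alpha_{n-1}|<\infty.\tag{3}$$

Further boundary point schemes are due to He and Yang [7]. The drawback of (3) is that $\lambda_n$ is produced by the iteration and is not at the user's disposal. Example 6 below shows that (3) may be impossible to satisfy. The theorem also gives no bound on the work required.

Line searches and normal vectors have since replaced projections in convex minimization and online learning; see Renegar [8], Mhammedi [9], and Liu and Grimmer [10]. Díaz Millán [11] obtains strong convergence for variational inequalities from a Slater point and a Minty separation oracle. The analysis closest to ours is that of Pang [12], who proved an $O(1/k)$ rate in objective value for Haugazeau's method [13]. That rate requires a linear error bound for the feasible set, which $F$ need not have. Moreover, the iterates approach this set from outside and may lie where $T$ is undefined.

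Our aim is a boundary point method that works for every $T$ and uses as few values of $T$ and as few boundary points as possible. Following the usual criterion in simple bilevel optimization [14], we call $x\in C$ an *$(\varepsilon,\delta)$-solution* if

$$\|x-Tx\|\le\varepsilon,\qquad\|x\|\le\|x^\dagger\|+\delta.\tag{4}$$

We assume that an interior point of $C$ is known and that outer normals can be computed. In return, Theorem 8 gives strong convergence with no condition such as (3), together with explicit bounds on the cost of (4). The number of boundary points is bounded independently of $\varepsilon$. In the range covered by our lower bounds, it has the same order as the worst-case cost of approximating the *single* projection $P_C0$. For sets with inner tangent balls of a known radius, including the ellipsoids considered in [6], Theorem 10 makes this number logarithmic in $1/\delta$.

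The interior point and the normals are not assumed in [6]. Proposition 13 shows that neither can be dropped from a theorem that covers all Hilbert spaces and all $T$. In separable spaces, convergence without a rate remains possible without normals (Remark 11).

Several ingredients are known: Haugazeau's aggregation of half-spaces, the residual estimate for Halpern's iteration [15, 16], and the gap between upper and lower bounds used in level methods [17]. Separate counting of two oracles is familiar from gradient sliding [18]. What we add is a coupling in which every Halpern run either halves the gap or yields a cut whose depth pays for the length of the run.

Section 2 collects the lemmas. Section 3 presents the algorithms and their convergence theorems, and Section 4 contains the lower bounds.

## 2. Preliminaries

The following notation is used:

1. $B(w,r)$ is the closed ball with center $w$ and radius $r$;
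2. $[x,y]$ is the segment joining $x$ and $y$, and $t_+=\max\{t,0\}$;
3. $Q(z)=\{p\in H:\langle z,p-z\rangle\ge0\}$;
4. an *outer normal* at $b\in C$ is a unit vector $\nu$ with $\langle\nu,p-b\rangle\le0$ for all $p\in C$.

**Lemma 1** (see [19]). *A point $z$ of a closed convex set $E\subset H$ is its element of least norm if and only if $E\subset Q(z)$.*

Expanding the square gives

$$\|p\|^2\ge\|z\|^2+\|p-z\|^2\qquad(p\in Q(z)).\tag{5}$$

The next fact is a standard consequence of the demiclosedness principle [19], which says that if $x_n\in C$ and $x_n-Tx_n\to0$, then every weak cluster point of $\{x_n\}$ lies in $F$.

**Lemma 2.** *If $x_n\in C$, $\|x_n-Tx_n\|\to0$ and $\limsup\|x_n\|\le\|x^\dagger\|$, then $x_n\to x^\dagger$ strongly.*

*Proof.* The sequence is bounded. Each weak cluster point belongs to $F$ and has norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. Hence $x_n\rightharpoonup x^\dagger$, and $\limsup\|x_n-x^\dagger\|^2=\limsup\|x_n\|^2-\|x^\dagger\|^2\le0$. $\square$

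We call $z\in H$ a *lower point* if $F\subset Q(z)$. The origin is a lower point, and by (5) every lower point satisfies $\|z\|\le\|x^\dagger\|$. A *cut at $z$* is a pair $(\nu,d)$ with $\|\nu\|=1$ and $d>0$ such that

$$\langle\nu,p-z\rangle\le-d\qquad(p\in F).$$

The following is an explicit variant of Haugazeau's update [13].

**Lemma 3.** *Let $(\nu,d)$ be a cut at a lower point $z$, and put $v=z-d\nu$. Then $v\ne0$, and*

$$U(z,\nu,d)=\frac{\|v\|^2+\|z\|^2+d^2}{2\|v\|^2}\,v$$

*is a lower point with $\|U(z,\nu,d)\|^2\ge\|z\|^2+d^2$.*

*Proof.* Set $\gamma=(\|v\|^2+\|z\|^2+d^2)/2>0$. For $p\in F$,

$$\langle v,p\rangle\ge\|z\|^2-d\langle\nu,z\rangle+d^2=\gamma.$$

Thus $v\neq0$, and $z^+=\gamma v/\|v\|^2$ satisfies $\langle z^+,p\rangle\ge\gamma^2/\|v\|^2=\|z^+\|^2$. Finally, $\gamma^2/\|v\|^2\ge2\gamma-\|v\|^2=\|z\|^2+d^2$. $\square$

The *Halpern run with anchor $u\in C$* is the sequence

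$$y_0=u,\qquad y_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}Ty_k,\qquad g_k=y_k-Ty_k.\tag{6}$$

It stays in $C$, and computing $g_k$ takes $k+1$ evaluations of $T$.

**Lemma 4** (cf. [15, 16]). *For all $p\in F$ and $k\ge0$:*

(a) $\|y_k-p\|\le\|u-p\|$;

(b) $(k+1)(y_k-u)=-\sum_{j<k}(j+1)g_j$;

(c) $\langle g_k,u-p\rangle\ge\frac{k+1}2\|g_k\|^2$, *and hence* $\|g_k\|\le2\|u-p\|/(k+1)$.

*Proof.* Part (a) follows by induction. With $a_k=y_k-u$ we have $(k+2)a_{k+1}=(k+1)(a_k-g_k)$. This gives (b), and also

$$(k+1)(y_{k+1}-y_k)=-a_{k+1}-(k+1)g_k,\qquad(k+2)(y_{k+1}-y_k)=-a_k-(k+1)g_k.$$

Nonexpansiveness gives

$$\langle g_{k+1}-g_k,y_{k+1}-y_k\rangle\ge\tfrac12\|g_{k+1}-g_k\|^2.$$

Multiply by $(k+1)(k+2)$. Use the first identity in the product with $g_{k+1}$ and the second in the product with $g_k$. The result is $V_{k+1}\le V_k$, where

$$V_k=\tfrac12k(k+1)\|g_k\|^2+(k+1)\langle g_k,a_k\rangle.$$

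As $V_0=0$, we obtain $\langle g_k,u-y_k\rangle\ge\frac k2\|g_k\|^2$. The inequality $\|Ty_k-p\|\le\|y_k-p\|$ gives $\langle g_k,y_k-p\rangle\ge\frac12\|g_k\|^2$. Adding the two proves (c). $\square$

## 3. Iterative Algorithm

Unless stated otherwise, we fix a point $w$ and numbers $r,R>0$ such that

**(H1)** $B(w,r)\subset C$ and $R\ge\max\{r,\|w\|+\|x^\dagger\|\}$.

The algorithms use $w$, but they do not use $r$ or $R$. For $z\in H$ define

$$\ell(z)=\max\{\lambda\in[0,1]:w+\lambda(z-w)\in C\},\qquad b(z)=w+\ell(z)(z-w).\tag{7}$$

If $z\in C$, then $b(z)=z$. Otherwise $b(z)\in\partial C$, and an outer normal exists there because $C$ has interior points. A *boundary call* at $z$ returns $b(z)$ and, when $z\notin C$, an arbitrary outer normal $\nu(z)$ at $b(z)$. The map $b$ is the gauge projection of [9]. We need one standard property of it.

**Lemma 5.** *If $z\notin C$, then $\langle\nu(z),z-b(z)\rangle\ge r\|z-b(z)\|/\|z-w\|$.*

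*Proof.* Since $w+r\nu(z)\in C$, we have $\langle\nu(z),b(z)-w\rangle\ge r$. The vector $z-b(z)$ is a positive multiple of $b(z)-w$, and $\|b(z)-w\|\le\|z-w\|$. $\square$

Suppose that $C=\{x:\varphi(x)\le0\}$, where $\varphi$ is continuous and convex and $\varphi(w)<0$. For $z\notin C$, a boundary call then consists of solving the scalar equation $\varphi(w+\lambda(z-w))=0$ and normalizing one subgradient of $\varphi$.

**Example 6.** Let $A$ be a bounded, self-adjoint, strongly positive operator, and let $Aw=a\ne0$. As in [6, Example 8], take

$$\varphi(x)=\langle Ax,x\rangle-3\langle x,a\rangle+\langle a,w\rangle.$$

Then $\varphi(w)<0<\varphi(0)$. For $z\notin C$ and $\xi=z-w$, the number $\ell(z)$ is the positive root of

$$\langle A\xi,\xi\rangle\lambda^2-\langle a,\xi\rangle\lambda-\langle a,w\rangle=0,$$

and $\nu(z)$ is the direction of $2Ab(z)-3a$.

Now let $A=I$ and $T=I$. Then $C$ is a ball centered at $3a/2$, and $x^\dagger$ is a positive multiple of $a$. All iterates of (2) are multiples of $x_0$. If $x_0\in C$ is not parallel to $a$, they cannot converge to $x^\dagger$. Consequently no sequence $\{\alpha_n\}$ satisfies (3).

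Our method keeps a lower point $z$ and a point $x\in C$ with small residual, and it closes the gap between their norms.

**Algorithm 7.** Let $\varepsilon,\delta>0$ be given.

*Step 0.* Put $z=0$. Perform (6) with anchor $w$ until $\|g_k\|\le\varepsilon$, and put $x=y_k$.

*Step 1.* Put $\Delta=\|x\|-\|z\|$. If $\Delta\le\delta$, stop and return $x$. Otherwise put $\rho=\Delta/10$ and $u=b(z)$.

*Step 2.* If $\|z-u\|>\rho$, make the update

$$z\leftarrow U\big(z,\nu(z),\langle\nu(z),z-u\rangle\big)\tag{I}$$

and return to Step 1.

*Step 3.* Perform (6) with anchor $u$ up to the first $k$ for which $\|g_k\|\le\varepsilon$ or $(k+1)\|g_k\|\ge4\rho$. If $\|g_k\|\le\varepsilon$, make the update

$$x\leftarrow y_k.\tag{II}$$

Otherwise make the update

$$z\leftarrow U\Big(z,\frac{g_k}{\|g_k\|},\frac{(k+1)\|g_k\|}4\Big).\tag{III}$$

Return to Step 1.

A passage from Step 1 back to Step 1 is called a *round*, of type I, II or III according to its update. The mapping $T$ is evaluated only in $C$.

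**Theorem 8.** *Assume (H1).*

(i) *Algorithm 7 stops and returns an $(\varepsilon,\delta)$-solution. If $x_n$ is its output for tolerances $\varepsilon_n\to0$ and $\delta_n\to0$, then $x_n\to x^\dagger$ strongly.*

(ii) *Let $\varepsilon,\delta\in(0,R]$ and $\mu=\max\{\varepsilon,\delta\}$. The numbers $N_B$ of boundary calls and $N_T$ of evaluations of $T$ satisfy*

$$N_B\le1+\frac{200R^3}{r^2\delta},\tag{8}$$

$$N_T\le\frac{140R}{\varepsilon}\ln\frac{2R}{\mu}+\log_2\frac\mu\delta.\tag{9}$$

*Proof.* Since $\|w-x^\dagger\|\le R$, Lemma 4(c) shows that Step 0 uses at most $\lceil2R/\varepsilon\rceil$ evaluations. By Lemma 4(a), the initial gap is at most $2R$.

We begin with the effect of one round. Suppose inductively that $z$ is a lower point and $\Delta\le2R$. Then $\|z-w\|\le R$. Let $\Delta'$ be the gap after the round.

If Step 3 is reached, let $m=k+1$ be the number of its evaluations. The run continues past an index $j$ only if $(j+1)\varepsilon<(j+1)\|g_j\|<4\rho$. Hence it ends, and

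$$(m-1)\varepsilon<4\rho.\tag{10}$$

In a round of type I, put $d=\langle\nu(z),z-u\rangle$. Lemma 5 gives $d\ge r\rho/R$. Since $F\subset C$, the pair $(\nu(z),d)$ is a cut at $z$.

In a round of type II, Lemma 4(b) and the stopping rule give $\|y_k-u\|\le4\rho$. Thus $\|y_k\|\le\|z\|+5\rho$, that is,

$$\Delta'\le\Delta/2.\tag{11}$$

In a round of type III, put $\nu=g_k/\|g_k\|$ and $d=m\|g_k\|/4$. The stopping rule gives

$$d\ge\rho,\qquad d\ge m\varepsilon/4.\tag{12}$$

By Lemma 4(c), every $p\in F$ satisfies

$$\langle\nu,p-z\rangle=\langle\nu,p-u\rangle+\langle\nu,u-z\rangle\le-2d+\rho\le-d.$$

So $(\nu,d)$ is again a cut at $z$.

For types I and III, Lemma 3 now shows that the new $z$ is a lower point. Lower points have norm at most $R$, so

$$\Delta'\le\Delta-\frac{d^2}{2R}.\tag{13}$$

In particular, the gap decreases in every round, which completes the induction.

Next we count the rounds. Put $\omega=r^2/(200R^3)$. In types I and III we have $d\ge r\rho/R$, and in type II we use (11) and $\omega\Delta\le1/100$. In all cases

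$$\Delta'\le\Delta-\omega\Delta^2.$$

Therefore $1/\Delta'\ge1/\Delta+\omega$ whenever $\Delta'>0$. Each round starts with $\Delta>\delta$, so there are at most $1+1/(\omega\delta)$ rounds. This proves termination and (8).

The point $x$ always has residual at most $\varepsilon$, and at termination $\|x\|\le\|z\|+\delta\le\|x^\dagger\|+\delta$. Together with Lemma 2, this proves (i).

It remains to count the evaluations when $\varepsilon,\delta\le R$. Step 0 uses at most $3R/\varepsilon$. By (10), $m\varepsilon\le2R$ in every round that reaches Step 3. For such a round we claim that

$$\Delta'\le\Big(1-\frac{m\varepsilon}{80R}\Big)\Delta\le e^{-m\varepsilon/(80R)}\Delta.\tag{14}$$

For type II this follows from (11). For type III, multiplying the inequalities (12) gives $d^2\ge m\varepsilon\Delta/40$, and (13) applies.

Consider the rounds that start with $\Delta>\mu$. By (14), all but the last of them together use at most $(80R/\varepsilon)\ln(2R/\mu)$ evaluations. The last uses at most $2R/\varepsilon$.

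Any remaining round starts with $\delta<\Delta\le\varepsilon$. If it reaches Step 3, then $m=1$ by (10). By (11), at most $1+\log_2(\mu/\delta)$ of these rounds have type II. Each one of type III lowers the gap by at least $\varepsilon^2/(32R)$, so there are at most $1+32R/\varepsilon$ of those. Altogether,

$$N_T\le\frac{80R}\varepsilon\ln\frac{2R}\mu+\frac{39R}\varepsilon+\log_2\frac\mu\delta.$$

Since $\ln(2R/\mu)\ge\ln2$, this implies (9). $\square$

On a smooth set, one boundary call can serve many rounds. Suppose that we know a number $s$ with the following property.

**(H2)** $0<s\le r/2$, and $B(b-s\nu,s)\subset C$ for every $b\in\partial C$ and every outer normal $\nu$ at $b$.

For instance, let $C=\{\varphi\le0\}$, where $\varphi$ is convex, $\nabla\varphi$ is $M$-Lipschitz, and $\|\nabla\varphi\|\ge\gamma>0$ on $\partial C$. For $b\in\partial C$ we have

$$\varphi(x)\le\langle\nabla\varphi(b),x-b\rangle+\tfrac M2\|x-b\|^2,\tag{15}$$

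so (H2) holds for $s\le\min\{\gamma/M,r/2\}$. This covers Example 6, where $C$ is bounded and $\|\nabla\varphi(b)\|\,\|b-w\|\ge-\varphi(w)$ on $\partial C$.

**Algorithm 9.** Run Algorithm 7 while storing two sets, initially $K=\emptyset$ and $E=H$, with two changes.

(a) In Step 1, if $\operatorname{dist}(z,K)\le\rho$, let $u$ be the point of $K$ nearest to $z$. Otherwise make a boundary call at $z'=2z-w$, and proceed as follows:

- if $z'\in C$, put $c=z$ and $E=Q(z)$;
- if $z'\notin C$, put $b=b(z')$, $\nu=\nu(z')$, $c=b-s\nu$ and $E=Q(z)\cap\{p:\langle\nu,p-b\rangle\le0\}$.

After the call, put $K=[w,c]+B(0,s)$ and $u=b(z)$. Since $z\in[w,z']$, this call also supplies $b(z)$ and, if needed, $\nu(z)$.

(b) In (I) and (III), replace $U(z,\nu,d)$ by the element of least norm in

$$E\cap Q(z)\cap\{p:\langle\nu,p-z\rangle\le-d\}.\tag{16}$$

The nearest point in (a) has a closed form. The set (16) is an intersection of at most four half-spaces, so (b) is a problem in at most four scalar unknowns.

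**Theorem 10.** *Under (H1) and (H2), all conclusions of Theorem 8 hold for Algorithm 9. In addition, for $\delta\le R$,*

$$N_B\le1+321\Big(\frac Rs\Big)^3\ln\frac{2R}\delta.\tag{17}$$

*Proof.* We have $B(c,s)\subset C$. If $z'\notin C$ this is (H2), and if $z'\in C$ it follows from $B(z,r/2)=\frac12B(w,r)+\frac12z'$. Hence $K\subset C$ and $u\in C$. A point $u$ obtained without a boundary call satisfies $\|z-u\|\le\rho$, so it leads to Step 3.

Inductively, the set (16) contains $F$. By Lemma 1 and (5), its element $z^+$ of least norm is a lower point with $\|z^+\|^2\ge\|z\|^2+d^2$. These are the only properties of $U$ used above, so the proof of Theorem 8 applies.

For (17), consider two consecutive rounds among those that make a boundary call. Let $\bar z,z$ be their initial lower points and $\bar\Delta,\Delta$ their initial gaps. Let $K,E,c$, and $b,\nu$ when defined, come from the earlier call. We show that

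$$\bar\Delta\ge(1+\theta)\Delta,\qquad\theta=\frac{s^3}{320R^3}.\tag{18}$$

If an update (II) occurs between the calls, this follows from (11). Otherwise $x$ is unchanged, and at least one update (16) has occurred, so $z\in E$. Put $\rho=\Delta/10$ and $\sigma=\sqrt{s\rho}\le R$. The later call is made because $\operatorname{dist}(z,K)>\rho$. We claim that

$$\|z-\bar z\|\ge\frac{s\sigma}{4R}.\tag{19}$$

If $2\bar z-w\in C$, then $B(\bar z,s)\subset K$, and (19) is immediate. Otherwise $\langle\nu,z-b\rangle\le0$, and

$$(s+\rho)^2<\|z-c\|^2\le\|z-b\|^2+s^2.$$

Thus $\|z-b\|>\sigma$. There are three cases.

- If $\|\bar z-b\|\le\sigma/2$, then $\|z-\bar z\|\ge\sigma/2$.
- If $\|\bar z-b\|>\sigma/2$ and $\bar z\in C$, write $\bar z=\lambda w+(1-\lambda)b$. Since $\|b-w\|\le2R$, we have $\sigma/(4R)\le\lambda\le1$. The convex set $K$ contains $b$ and $B(w,s)$, and hence $B(\bar z,\lambda s)$. Therefore $\|z-\bar z\|>\lambda s$.
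- If $\|\bar z-b\|>\sigma/2$ and $\bar z\notin C$, Lemma 5 gives
$$\|z-\bar z\|\ge\langle\nu,\bar z-z\rangle\ge\langle\nu,\bar z-b\rangle\ge\frac{r\sigma}{2R}.$$

This proves (19). Since $z\in Q(\bar z)$, inequality (5) yields

$$\bar\Delta-\Delta=\|z\|-\|\bar z\|\ge\frac{\|z-\bar z\|^2}{2R}\ge\theta\Delta,$$

which is (18). At each call the gap lies in $(\delta,2R]$, so $(1+\theta)^{N_B-1}\le2R/\delta$. Finally, $1/\ln(1+\theta)\le1+1/\theta\le321(R/s)^3$. $\square$

**Remark 11.** If no cost estimate is wanted, an exhaustive search removes the need for normals in separable spaces. Here (H1) is not assumed.

Let $\{u_j\}\subset C$ have $x^\dagger$ in its closure. For each $j\le n$, perform (6) with anchor $u_j$ until the residual is at most $1/n$, and let $x_n$ be a resulting point of least norm. Lemma 4(a) gives $\|x_n\|\le\|x^\dagger\|+\min_{j\le n}\|u_j-x^\dagger\|$. Hence $x_n\to x^\dagger$ by Lemma 2.

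Now form $\{u_j\}$ by interlacing the iterates of (2) with those terms of a fixed sequence $\{v_j\}\subset H$ that lie in $C$. The resulting procedure converges whenever (3) holds. It also converges whenever $\{v_j\}$ is dense in $H$ and $C$ has nonempty interior.

The origin plays no special role in this section. To approximate $P_Fa$ for a given $a\in H$, apply the algorithms to $x\mapsto T(x+a)-a$ on $C-a$. Theorems 8 and 10 then hold with distances measured from $a$ and with $R\ge\max\{r,\|w-a\|+\|P_Fa-a\|\}$.

## 4. Lower Bounds

By a *method* we mean a deterministic procedure that learns about $C$ and $T$ only through boundary calls and evaluations of $T$ at points of $C$. It may know $w,r,R,s,\varepsilon,\delta$. It must return an $(\varepsilon,\delta)$-solution for every instance of the class considered, whichever outer normals it receives.

The proofs use the resisting oracle technique of Nemirovsky and Yudin [20]. Pang [12] has a lower bound of order $1/k$ in a model generalizing Haugazeau's method, and Park and Ryu [21] determined the complexity of the residual condition alone. The quadratic in part (ii) is adapted from Nesterov [22]. Part (iii) is included to show that avoiding $P_C$ does not increase the order of the number of evaluations.

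**Theorem 12.** *Let $H$ be infinite-dimensional, $0<r\le R/20$, $0<s\le r/2$, and $\mu=\max\{\varepsilon,\delta\}\le R/1000$. In the worst case:*

(i) *every method for the class (H1) makes at least $R^3/(220r^2\delta)$ boundary calls, even when $T=I$;*

(ii) *every method for the class (H1)–(H2) makes at least $\log_4(R/(45\delta))$ boundary calls, even when $T=I$;*

(iii) *every method for either class makes at least $\frac R{66\varepsilon}\ln\frac R{81\mu}$ evaluations, even when $C=H$.*

In this range, (8) is therefore optimal up to an absolute constant. So is (9) whenever $\delta\ge2^{-R/\varepsilon}\varepsilon$, and one algorithm attains both. The bound (17) is optimal in $\delta$; we make no such claim for the factor $(R/s)^3$.

*Proof.* The three parts share one construction. Fix a unit vector $e_0$ and write $x=(t,y)$ for $x=te_0+y$ with $y\perp e_0$. Let $N$ be the worst-case number of queries of the kind being counted. We may assume that $N$ is finite and, by adding superfluous queries, that exactly $N$ are made. Denote them by $(t_i,y_i)$, and denote the output by $(t_{N+1},y_{N+1})$.

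Once $y_i$ is known, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and $y_1,\dots,y_i$. At the end, extend these vectors to an infinite orthonormal sequence whose further terms are orthogonal to all the $y_i$. Then

$$\langle y_i,e_j\rangle=0\qquad(j\ge i).\tag{20}$$

In each instance below, the answer to the $i$th query depends only on that query and $e_0,\dots,e_i$. Queries of the other kind simply return their argument. The vectors can thus be chosen during the run, and the resulting run is the run on the final instance. We use the shift $Ly=\sum_{j\ge1}\langle y,e_j\rangle e_{j+1}$ on $e_0^\perp$, for which $\|L\|\le1$.

(i) Put $\tau=R/3$, $\theta=6r/R\le1$, $w=2\tau e_0$, $T=I$, and

$$C=\{(t,y):\theta(t-\tau)+\langle y,e_j\rangle\ge0,\ 1\le j\le N+1\}.$$

Each constraint has value $2r$ at $w$ and a gradient of norm at most $\sqrt2$, so $B(w,r)\subset C$. By (20), the constraints with $j\ge i$ coincide on the segment from $w$ to the $i$th query. Hence the first $i$ constraints determine the boundary point. When a normal is required, we return that of the first active constraint.

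The output lies in $C$, so its last constraint gives $t_{N+1}\ge\tau$. On the other hand, with $\beta=(N+1)\theta^2$, the point

$$p=\frac{\tau}{1+\beta}\Big(\beta e_0+\theta\sum_{j=1}^{N+1}e_j\Big)$$

belongs to $C$, and

$$\|x^\dagger\|\le\|p\|=\tau\sqrt{\frac{\beta}{1+\beta}}\le\tau-\frac\tau{2(1+\beta)}.$$

Thus (H1) holds, and (4) forces $1+\beta\ge R/(6\delta)$. Consequently

$$N\ge\frac{\beta-1}{\theta^2}\ge\frac{R^2}{36r^2}\Big(\frac R{6\delta}-2\Big)\ge\frac{R^3}{220r^2\delta}.$$

(ii) By scaling, let $R=5$. Put $A=4I-2(L+L^*)$, so that $0\le A\le8I$. Take $T=I$, $w=3e_0$ and

$$C=\{(t,y):t\ge f(y)\},\qquad f(y)=\tfrac12\langle Ay,y\rangle-2\langle y,e_1\rangle+\tfrac53.$$

For $\|y\|\le1/4$ we have $f(y)\le29/12<11/4$, so $B(w,1/4)\subset C$. Condition (H2) follows from (15) with $M=8$ and $\gamma=1$. The answer to the $i$th call is determined by the query, $e_1$ and $Ay_i$. By (20), it involves no $e_j$ with $j>i$.

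For $y^*=\sum_{j\ge1}2^{-j}e_j$ we have $Ay^*=2e_1-y^*$. Hence $\nabla f(y^*)=-y^*$ and $f(y^*)=1$. Convexity of $f$ gives $C\subset Q((1,y^*))$. By Lemma 1, $x^\dagger=(1,y^*)$, so $\|x^\dagger\|^2=4/3$ and (H1) holds. By (20), (5) and (4), the output $x$ satisfies

$$\tfrac13\,4^{-N}\le\|x-x^\dagger\|^2\le\|x\|^2-\|x^\dagger\|^2\le3\delta.$$

Therefore $N\ge\log_4(1/(9\delta))$, as required.

(iii) By scaling, let $R=3$, so that $\mu\le0.003$. Take $C=H$ and $w=0$, and put

$$q=\sqrt{1-20\varepsilon},\qquad\gamma=\sqrt{3(1-q^2)},\qquad\eta=9\sqrt\mu\le\tfrac12.$$

Suppose, for a contradiction, that $q^{2N}\ge27\mu$.

The $q$-contraction $Sy=\gamma e_1+qLy$ has the fixed point $y^*=\gamma\sum_{j\ge1}q^{j-1}e_j$, and $\|y^*\|^2=3$. By (20),

$$\|y_i-y^*\|^2\ge3q^{2N}\ge\eta^2\qquad(i\le N+1).\tag{21}$$

Define

$$\psi(y)=\frac{\eta^2}6\Big(1-\frac{\|y-y^*\|^2}{\eta^2}\Big)_+^3,\qquad\Phi(t,y)=t+\sqrt{1+\|y\|^2}+\psi(y),$$

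$$\chi(\lambda)=\min\{4\varepsilon,\tfrac14(4-\lambda)_+\},\qquad G(x)=x+\chi(\Phi(x))\nabla\Phi(x),$$

and

$$T(t,y)=\tfrac12G(t,y)+\tfrac12(t,Sy).$$

By (21), $\psi$ and $\nabla\psi$ vanish at all queries and at the output. By (20), $Sy_i$ involves only $e_1,\dots,e_i$. So the answers have the required form.

We check that $T$ is nonexpansive. The function $\psi$ is of class $C^2$. With $\zeta=\|y-y^*\|^2/\eta^2\le1$, its gradient is $-(1-\zeta)^2(y-y^*)$. Its Hessian has the eigenvalues $-(1-\zeta)^2$ and $-(1-\zeta)^2+4\zeta(1-\zeta)$, both in $[-1,1]$. Hence $\|\nabla\Phi\|^2\le1+(1+\eta)^2\le4$, while $\nabla^2\Phi$ acts only on $e_0^\perp$ and has norm at most $2$.

Fix $x$ and $\xi=(\xi_0,\xi_1)$. The function $\chi$ is nonincreasing and $\frac14$-Lipschitz. Thus the Lipschitz curve $\lambda\mapsto G(x+\lambda\xi)$ has derivative $\xi-v+v'$ almost everywhere, where

$$v=\theta\langle\nabla\Phi,\xi\rangle\nabla\Phi\quad\text{for some }\theta\in[0,\tfrac14],\qquad v'=\chi(\Phi)\nabla^2\Phi\,\xi.$$

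Here $\|v\|^2\le\langle\xi,v\rangle$, $v'\perp e_0$, and $\|v'\|\le8\varepsilon\|\xi_1\|$. It follows that

$$\begin{aligned}\|\xi-v+v'\|^2&\le\|\xi\|^2-\|v\|^2+2\langle\xi-v,v'\rangle+\|v'\|^2\\&\le\|\xi\|^2+2\langle\xi,v'\rangle+2\|v'\|^2\le\|\xi\|^2+20\varepsilon\|\xi_1\|^2.\end{aligned}$$

Integration gives the same bound for $\|G(x+\xi)-G(x)\|^2$. The corresponding squared increment of $(t,y)\mapsto(t,Sy)$ is at most $\|\xi\|^2-20\varepsilon\|\xi_1\|^2$. By convexity of the squared norm, $T$ is nonexpansive.

At $(2-\eta^2/6,y^*)$ we have $\Phi=4$, so this point is fixed by $T$. Thus $\|x^\dagger\|^2\le7-\eta^2/2$, and (H1) holds. Condition (H2) is vacuous.

At the output $x$, the $e_0$-component of $Tx-x$ is $\chi(\Phi(x))/2\le\varepsilon$. Hence $\Phi(x)\ge4-8\varepsilon$. Since $\psi$ vanishes there, $\|x\|^2+1\ge\Phi(x)^2/2\ge8-32\varepsilon$. Now (4) gives

$$7-32\varepsilon\le\|x\|^2\le\|x^\dagger\|^2+6\delta\le7-\tfrac{81}2\mu+6\delta,$$

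which is impossible. Therefore $(1-20\varepsilon)^N<27\mu$. As $-\ln(1-20\varepsilon)\le22\varepsilon$, we get $N\ge(22\varepsilon)^{-1}\ln(1/(27\mu))$. Rescaling completes the proof. $\square$

The last result accounts for the two assumptions that we have added to the setting of [6].

**Proposition 13.** *Consider deterministic procedures that use only evaluations in $C$ and boundary calls.*

(i) *Suppose that $\dim H\ge2$ and that $w$ is only required to belong to $C$. Then no procedure generates a sequence converging to $x^\dagger$ for all instances, even if normals are supplied.*

(ii) *Suppose that $w$ is an interior point but normals are withheld. If $H$ is nonseparable, no procedure generates a sequence converging to $x^\dagger$ for all instances. If $H$ is infinite-dimensional, no procedure always stops with an $(\varepsilon,1/4)$-solution on the class (H1) with $r=1/2$ and $R=3$.*

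*Proof.* Take $T=I$ throughout.

(i) Run the procedure on $C_0=\{w\}$ with $w\ne0$, always returning the normal $w/\|w\|$. There are at most countably many queries. Choose $v$ with $\langle v-w,w\rangle<0$ such that the ray from $w$ through $v$ contains no query other than $w$. The same answers are then valid for $C_1=[w,v]$, whose point of least norm is not $w$. The generated sequence cannot converge to both solutions.

(ii) Run the procedure on $C_0=\{(t,y):t\ge1\}$ with $w=2e_0$. If the run is finite and $H$ is infinite-dimensional, or if $H$ is nonseparable, there is a unit vector $e$ orthogonal to $e_0$ and to all queries. The set

$$C_1=\{(t,y):t+\langle y,e\rangle\ge1\}$$

produces the same answers, and both sets satisfy (H1) with $r=1/2$ and $R=3$. Their points of least norm are $e_0$ and $(e_0+e)/2$, so one sequence cannot converge to both. Moreover, an output in $C_0$ has norm at least $1>1/\sqrt2+1/4$, so it is not an $(\varepsilon,1/4)$-solution for $C_1$. $\square$
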